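# Point Convergence of Multi-Time-Scale Stochastic Gradient Descent on Tame Weakly Convex Objectives, with an Application to CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study projected stochastic subgradient descent in which each block of parameters has its own step size $c_j i^{-e_j}$, with $3/4<e_j\le1$. The objective is tame, Lipschitz and weakly convex, the constraint sets are tame, compact and convex, and the noise has bounded variance. We prove that all blocks converge almost surely to a single stationary point. The faster blocks need not have unique, stable or continuous equilibria. The proof rests on a geometric theorem: a tame, time-dependent gradient trajectory with velocity errors $O(t^{-1-\kappa_0})$ stays within $O(t^{-\kappa})$ of a non-oscillating curve, for every $\kappa<\kappa_0$. As an application, for finite-horizon problems with analytic policies, we modify the multiplier update in the CVaR policy gradient algorithm of Ghavamzadeh and Chow so that the policy, risk parameter and multiplier all converge.

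## REFERENCES CITED

1. M. Ghavamzadeh and Y. Chow. US Patent 10,311,467 B2, 2019. See also arXiv:1406.3339.
2. V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*, 2008, Chapter 6.
3. V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.
4. S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
5. D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
6. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
7. K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
8. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.
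9. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.
10. D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38, 2006.
11. I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20, 2018.
12. M. Wang, E. Fang and H. Liu. Stochastic compositional gradient descent. *Math. Program.* 161, 2017.
13. C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.
14. L. van den Dries. *Tame Topology and O-minimal Structures*, 1998.
15. L. van den Dries and P. Speissegger. O-minimal preparation theorems. *Quad. Mat.* 11, 2002.

## BACKGROUND

### 1. Technical Field

This paper concerns stochastic approximation in which several blocks of parameters descend one objective at different speeds, and its use in risk-constrained reinforcement learning.

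### 2. Background and Relevant Art

Ghavamzadeh and Chow [1] minimize expected cost under a bound on conditional value-at-risk (CVaR). They update a risk parameter, a policy and a multiplier on three time scales, and want all three to converge. Their analysis follows [2], which requires each faster block to have an attracting equilibrium that is Lipschitz in the slower blocks. This requirement often fails. The quantile of a discrete loss jumps, and a redundant policy parameterization has continua of equilibria.

On one time scale, the Łojasiewicz inequality gives convergence to a point without isolated equilibria [3,4]. For nonsmooth tame objectives, see [5] on limit points and [6] on deterministic point convergence. On several time scales, the decrease of the objective only controls length in a metric where the fast block has vanishing weight.

The difficulty is geometric. For the objective $g(y)+(P(y)x-Q(y))^2$, a fast variable $x$ is pulled toward $Q(y)/P(y)$, which may be discontinuous at the limit of $y$. Whether $x$ converges depends on *how* $y$ approaches its limit. That is the subject of Thom's gradient conjecture and of the stronger non-oscillation conjecture of Kurdyka and Moussu [7].

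Proofs of non-oscillation for exact gradient trajectories appeared recently [8,9]. These are the closest earlier results, and no novelty is claimed here for exact flows. They do not cover stochastic iterates, which do oscillate, and which the ODE method compares with exact trajectories only over bounded windows. Our proof does not use them. It borrows control functions and polar coordinates from [7], the talweg from [10], and running-average tracking from [12]. Its approximation by sets of increasing dimension resembles the valuative chains of [11].

## BRIEF SUMMARY

Theorem 3 shows that non-oscillation survives arbitrary perturbations of the velocity, down to nearly the scale of the accumulated error. Theorem 2 deduces almost sure point convergence on any number of time scales, for tame weakly convex objectives and step exponents in $(3/4,1]$. Theorem 1 applies this to finite-horizon CVaR constraints, with the policy and risk updates of [1] and a different multiplier update. The limit satisfies the Karush–Kuhn–Tucker conditions whenever the multiplier ends below its cap. A closing example shows that the local saddle point sought in [1] need not exist.

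## DETAILED DESCRIPTION

*Definable*, or *tame*, means definable with parameters in the real field expanded by restricted analytic functions and real powers. This structure is o-minimal and polynomially bounded [13]. We use cell decomposition, definable choice, dimension theory and uniform finiteness [14]. We also use the *preparation theorem* [15]: for a definable $\chi(e,s)$ with $s\in\mathbb R$, there is a finite definable partition on each piece of which
$$\chi=c(e)\,|s-\vartheta(e)|^{\lambda}\,U(e,s),\qquad |U-1|<\tfrac12,$$
with $c,\vartheta$ definable and $\lambda$ a real constant.

A continuous curve $\bar x(t)$ is *non-oscillating* if, for every definable set $A$, the point $(t,\bar x(t))$ is eventually in $A$ or eventually outside $A$. Every definable function has a limit in $[-\infty,\infty]$ along such a curve.

A point $x^*$ is *stationary* for a weakly convex function $\phi$ on a convex set $X$ if $\phi(z)\ge\phi(x^*)-C|z-x^*|^2$ for some $C$ and all $z\in X$. This is the usual first-order condition.

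### CVaR Optimization Problem

Let $D(\xi)$ be the discounted cost of a trajectory $\xi$ of a Markov decision process, and $\mathbb P_\theta(\xi)$ its probability under policy $\theta$. For $\alpha\in(0,1)$ put
$$V(\theta)=\mathbb E_\theta D,\qquad H(\theta,\nu)=\nu+\frac{\mathbb E_\theta(D-\nu)^+}{1-\alpha}.$$
The Rockafellar–Uryasev formula gives $\mathrm{CVaR}_\alpha(\theta)=\min_\nu H(\theta,\nu)$. The problem is
$$\min_{\theta,\nu} V(\theta)\quad\text{subject to}\quad H(\theta,\nu)\le\beta, \tag{1}$$
with Lagrangian $L=V+\lambda(H-\beta)$. Here $\theta\in\Theta$, and $\nu$ ranges over a compact interval containing all values of $D$.

### Optimization Algorithm

**Assumption 1.** The state space, action space, set of costs and horizon are finite. The set $\Theta$ is compact, convex and semialgebraic. The action probabilities are positive and analytic near $\Theta$. The step sizes are $\zeta_j(i)=c_ji^{-e_j}$ for $j=2,3$, with $c_j>0$ and $e_j\in(3/4,1]$. Finally, $e=\min(e_2,e_3)$ and $0<\eta<(4e-3)/6$.

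This allows the Boltzmann policies and the exponents $0.9$ and $0.85$ used in [1]. Each $\Gamma$ below is a projection, with $\Gamma_\lambda$ projecting onto $[0,\lambda_{\max}]$.

**Algorithm 1.** Fix $N\ge1$ and set $h_1=0$. At iteration $i$, set $\lambda_i=\Gamma_\lambda(i^\eta h_i)$ and draw $N$ trajectories from $\theta_i$. With $\hat{\mathbb E}$ their average, update
$$\nu_{i+1}=\Gamma_\nu\Big[\nu_i-\zeta_3(i)\lambda_i\Big(1-\frac{\hat{\mathbb E}\mathbf 1\{D\ge\nu_i\}}{1-\alpha}\Big)\Big],$$
$$\theta_{i+1}=\Gamma_\theta\Big[\theta_i-\zeta_2(i)\,\hat{\mathbb E}\Big\{\nabla_\theta\log\mathbb P_{\theta_i}(\xi)\Big(D+\frac{\lambda_i(D-\nu_i)^+}{1-\alpha}\Big)\Big\}\Big],$$
$$h_{i+1}=h_i+i^{-2e/3}\Big(\nu_i+\frac{\hat{\mathbb E}(D-\nu_i)^+}{1-\alpha}-\beta-h_i\Big).$$

### Convergence of the Policy Gradient Algorithm

**Theorem 1.** Under Assumption 1, $(\theta_i,\nu_i,\lambda_i)$ converges almost surely to a random point $(\theta^*,\nu^*,\lambda^*)$ with the following properties.

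(a) The pair $(\theta^*,\nu^*)$ is stationary for $L(\cdot,\cdot,\lambda^*)$.

(b) If $\lambda^*<\lambda_{\max}$, then $H(\theta^*,\nu^*)\le\beta$ and $\lambda^*(H(\theta^*,\nu^*)-\beta)=0$. Moreover, $\mathrm{CVaR}_\alpha(\theta_i)\le\beta+\lambda_{\max}i^{-\eta}$ for all large $i$.

(c) If $H$ has no stationary point with $H\ge\beta$, then for all sufficiently large $\lambda_{\max}$ we have $\lambda^*<\lambda_{\max}$ almost surely.

This follows from a general result on the recursion
$$x^j_{i+1}=\Gamma_{X_j}\big[x_i^j-\zeta_j(i)(g_i+B_i+M_i)^j\big],\qquad \zeta_j(i)=c_ji^{-e_j}. \tag{2}$$

**Assumption 2.** The set $X=\prod_jX_j\subset\mathbb R^n$ is a product of compact convex definable sets. The function $f(t,x)$ is bounded and definable on $[1,\infty)\times X$. For a constant $L_0$, each $f(t,\cdot)$ is $L_0$-Lipschitz and $f(t,\cdot)+\frac{L_0}2|\cdot|^2$ is convex. The derivative $\partial_tf$ is continuous and uniformly $O(1/t)$.

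**Assumption 3.** We have $c_j>0$ and $e_j\in(3/4,1]$; put $e=\min_je_j$. The vectors $x_i,g_i,B_i$ are bounded by a constant and adapted to a filtration $(\mathcal F_i)$, and
$$f(i,z)\ge f(i,x_i)+g_i\cdot(z-x_i)-\tfrac{L_0}2|z-x_i|^2\qquad(z\in X). \tag{3}$$
The noise $M_i$ is $\mathcal F_{i+1}$-measurable, with $\mathbb E[M_i|\mathcal F_i]=0$ and $\mathbb E[|M_i|^2|\mathcal F_i]\le C$. The bias satisfies $B_i=O(i^{-s})$ almost surely, for some $s>1-e$.

**Theorem 2.** Under Assumptions 2 and 3, put $\kappa_0=\min(2e-\frac32,\ e+s-1)>0$. Almost surely:

(a) For every $\kappa<\kappa_0$ there is a non-oscillating curve $\bar x$ in $X$ with $|x_i-\bar x(i)|=O(i^{-\kappa})$.

(b) The sequence $x_i$ converges. More generally, $\phi(i,x_i)$ has a limit in $[-\infty,\infty]$ for every definable $\phi$ that is $O(t^\eta)$-Lipschitz in $x$ with $\eta<\kappa_0$.

(c) For all $z\in X$, $\limsup_i g_i\cdot(z-x_i)\ge0$. The limit of $x_i$ is stationary for $\lim_{t\to\infty}f(t,\cdot)$.

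The main ingredient is deterministic.

**Theorem 3.** Let $f$ be definable and $C^1$ on $(t_0,\infty)\times\mathbb R^n$. Let $x(t)$ be continuous and piecewise $C^1$, with
$$\dot x=-\nabla_xf(t,x)+O(t^{-1-\kappa_0}).$$
For every $\kappa<\kappa_0$ there is a non-oscillating curve $\bar x$ with $|x(t)-\bar x(t)|=O(t^{-\kappa})$.

The error need not be definable, and $x$ need not be bounded. The proof approximates $x$ by moving definable manifolds of increasing dimension. The next three sections control the motion transverse to one such manifold. Their notation is independent of the notation above.

### Thick Types and Gauges

**Lemma 1.** For a definable function $\chi(e,z)$ there are a constant $C$ and a definable set $U$, with open dense fibers $U_e$, on which
$$|\partial_z\chi|\le C|\chi|/\operatorname{dist}(z,U_e^c).$$

*Proof.* Prepare each $\partial_{z_i}\chi$ with respect to $z_i$. In each fiber remove the closures of the following sets: the boundaries of the pieces, the graphs $z_i=\vartheta$, the boundary of $\{\chi=0\}$, and the points where $\chi$ is not $C^1$. Let $d$ be the distance from $z$ to the removed set.

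Within distance $d/2$ of $z$ in direction $z_i$, the derivative $\partial_{z_i}\chi$ keeps its sign and is comparable to its value at $z$. On that segment $\chi$ vanishes identically or nowhere. Hence $|\chi(z)|\ge c\,d\,|\partial_{z_i}\chi(z)|$. ∎

Consider coordinates $(a,q)$ with $q=(t,z)$. The parameter $a$, which may be absent, never moves and is never differentiated. A *type* $\tau$ is an ultrafilter of definable sets along which $t\to\infty$. "Near $\tau$" means on some member of $\tau$. The symbols $O$, $o$ and $\asymp$ refer to $\tau$. Every definable function has constant sign near $\tau$, and has a limit in $[-\infty,\infty]$.

Given a definable $\rho>0$, call $\tau$ *thick* if every $U\in\tau$ satisfies two conditions:

- The interior of $U$, taken for each fixed $a$, belongs to $\tau$.
- Near $\tau$, the ball of radius $\rho/2$ about $z$, with $a$ and $t$ fixed, lies in $U$.

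When $a$ is absent the second condition implies the first, since $\partial U$ has nowhere dense fibers for large $t$.

Fix a thick type. Definable functions are then $C^2$ in $q$ near $\tau$. Lemma 1 gives
$$\rho|\partial_z\chi|=O(|\chi|),\qquad\text{and}\qquad \rho|\partial_z\chi|=o(1)\ \text{ if $\chi$ is bounded}. \tag{4}$$
For the second statement, subtract the limit of $\chi$.

A *gauge* is a field of seminorms $N(v)=\sum_i|d\chi_i(v)|$, where the finitely many $\chi_i(a,q)$ are bounded and definable and $d$ is the differential in $q$. Sums and positive multiples of gauges are gauges. By (4), $N(0,v)=o(|v|/\rho)$.

**Lemma 2.** Let $u$ range over a bounded open definable set or a unit sphere. Let $G(a,q,u)$ be bounded and definable. For each $a$, suppose its domain is open and $G$ is $C^1$ there. Then some gauge $N$ satisfies, near $\tau$ and for all $u,v$,
$$|\partial_qG(v)|\le(1+|\nabla_uG|)N(v).$$

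*Proof.* Put $\omega(q,u)=\partial_qG/(1+|\nabla_uG|)$. For a definable choice $u(q)$, the chain rule gives
$$|\omega(q,u(q))(v)|\le|d[G(q,u(q))](v)|+|du(v)|.$$
The right side is at most a gauge.

The set $\Omega_q$ of all the covectors $\omega(q,u)$ is bounded for each $q$ near $\tau$. Otherwise, for some $a$ and on an open cube of $q$'s, we could choose $u_R(q)$, definably in $(q,R)$, with $|\omega|\ge R$. Integrate the displayed inequality over the cube in each coordinate direction. The right side stays bounded as $R\to\infty$, because its bounded functions have a uniformly bounded number of monotone pieces on lines. This is a contradiction.

Now choose definably a basis of $\operatorname{span}\Omega_q$ from $\Omega_q$ whose volume is at least half the supremum. By Cramer's rule, every element of $\Omega_q$ has coordinates at most $2$ in absolute value in this basis. Apply the displayed inequality to each basis element. ∎

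### Levels and Barriers

Let $u$ range over the open ball of radius $2$ or the unit sphere. Let $F(a,q,u)$ be definable and $C^1$ in $(q,u)$ near $\tau$, and put
$$\sigma=|\nabla_uF|/\rho^2.$$
Fix a definable vector $A(a,q)$, a bounded definable matrix $B(a,q)$, a gauge $N_0$, and constants $c,C>0$. An *arc* is a piecewise $C^1$ curve $(q(t),u(t))$, with $a$ constant, such that
$$|\dot u|\le C\sigma+N_0(\dot q),\qquad \nabla_uF\cdot\dot u\le|\nabla_uF|\,(-c\sigma+N_0(\dot q)), \tag{5}$$
$$|\dot z-A-B\partial_zF|\le C\rho\,(\sigma+N_0(\dot q)). \tag{6}$$
A statement holds *for arcs near $\tau$* if, for some $U\in\tau$, it holds for all arcs on which $(a,q)$ stays in $U$.

A *level* is a definable function $\ell(a,q)$. Put $V_\ell=(1,A+B\partial_z\ell)$. Call $\ell$ and $\ell'$ *close* if $|\ell-\ell'|\le\rho^2N(V_\ell)$ near $\tau$ for some gauge $N$.

By (4), $N(V_\ell-V_{\ell'})=o(|\ell-\ell'|/\rho^2)$. Hence closeness is an equivalence relation with convex classes. If $\ell$ and $\ell'$ are not close, then $\rho^2N(V_\ell)=o(|\ell-\ell'|)$ for every gauge. Write $\ell\ll\ell'$ when $\ell<\ell'$ and the two are not close.

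For each level, uniformly in $u$,
$$\rho|\partial_z(F-\ell)|=O(|F-\ell|+|\nabla_uF|).$$
Otherwise a definable choice $u(q)$ would violate this estimate, contradicting (4) applied to $u(q)$ and to $F(q,u(q))-\ell$. Combining it with (6) gives, for every gauge $N$ and arcs near $\tau$,
$$N(\dot q-V_\ell)=o\big(\sigma+|F-\ell|/\rho^2+N_0(V_\ell)\big). \tag{7}$$
Here one first takes $N=N_0$, in order to replace $N_0(\dot q)$ by $N_0(V_\ell)$.

Next we construct the talweg function. Let $m(v)$ be the infimum of $|\nabla_uF|$ on $\{u:F=v\}$. Definable families of bounded curves have uniformly bounded length, so $m$ cannot vanish on an interval of values. For attained values with $m(v)>0$, choose $u(v)$ on that level set with $|\nabla_uF|\le2m(v)$. Then $1\le2m|u'(v)|$ at all but finitely many such values.

Let $\Lambda(a,q,v)$ be $v/(1+|v|)$ plus twice the total variation, up to $v$, of the coordinates of $u(\cdot)$ over their intervals of continuity. It is bounded and definable, and it is continuous and strictly increasing in $v$.

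There are *special levels* $s_1<\dots<s_k$, with $k\ge1$, off which $\Lambda$ is $C^1$ and $\Lambda_v(F)|\nabla_uF|\ge1$. We choose them so that $\Lambda_v$ is monotone on each complementary interval. Since $\Lambda$ is bounded,
$$\Lambda_v\cdot\min_j|v-s_j|=O(1),\qquad\text{and so}\qquad\min_j|F-s_j|=O(\rho^2\sigma). \tag{8}$$

**Lemma 3.** If $\ell$ is not close to any special level, then along arcs near $\tau$ the function $F-\ell$ has negative derivative at its zeros. Consequently, if $\ell^-\ll\ell^+$, no arc near $\tau$ passes from $F\le\ell^-$ to $F\ge\ell^+$.

*Proof.* Put $\rho^2D=\min_j|\ell-s_j|$. Every gauge satisfies $N(V_\ell)=o(D)$. Where $F=\ell$, (8) gives $D=O(\sigma)$, so (7) gives $N(\dot q)=o(\sigma)$.

Apply Lemma 2 to $G=(F-\ell)/(\rho^2D)$ on $\{|G|<1\}$. At its zeros, $|\nabla_uG|=\sigma/D$ is bounded below. By (5),
$$\dot G\le|\nabla_uG|(-c\sigma+o(\sigma))<0.$$

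For the consequence, cut $[\ell^-,\ell^+]$ into $k+1$ equal parts. One part has no special level in its interior, and its midpoint is not close to any special level. ∎

**Lemma 4.** For every $\delta>0$ there are finitely many pairs $\ell_j^-\ll\ell_j^+$ with the following property. Every arc near $\tau$ on which $u$ has length at least $\delta$ *crosses a pair*: for some $j$, it has $F=\ell_j^+$ at one time and $F=\ell_j^-$ at a later time.

*Proof.* **Step 1 (Reduction to one band).** Cut the $v$-axis at the midpoints of consecutive special levels that are not close. By Lemma 3, an arc spends a single time interval in each resulting band. Replacing $\delta$ by $\delta/k$, we may assume that it stays in one band.

Choose a special level $s$ in this band and put $V=V_s$. All special levels in the band are close to $s$. By (8), there are a gauge $N_*\ge N_0$ and a constant $C'\ge1$ with
$$|F-s|\le C'\rho^2(\sigma+N_*(V)). \tag{9}$$
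Thus (7) gives $N(\dot q-V)=o(\sigma+N_*(V))$ for every gauge.

**Step 2 (Gauges have small integrals).** Let $N=\sum|d\chi_i|\ge N_*$. Change signs so that every $d\chi_i(V)\ge0$ near $\tau$, and put $\chi=\sum\chi_i$. Along the arc,
$$N(V)=\dot\chi+o(\sigma+N(V)).$$
The function $\chi$ converges along $\tau$. Integration therefore gives, for every gauge,
$$\int\big(N(V)+N(\dot q)\big)\,dt=o\Big(1+\int\sigma\,dt\Big). \tag{10}$$

**Step 3 (A control function).** Put $G=\Lambda(a,q,F)$. Off the special levels, $|\nabla_uG|\ge1$. Lemma 2, (5) and Step 1 give a gauge $N_1\ge N_*$ with
$$\dot G\le|\nabla_uG|\big(-\tfrac c2\sigma+2N_1(V)\big).$$

Fix $\varepsilon\in(0,1)$. The *grid levels* are those at which $\Lambda$ is an integer multiple of $\varepsilon$. Our pairs are the consecutive grid levels that are not close.

If two consecutive grid levels are close, (8) shows that their distance from some special level is at most a constant times their separation. They are therefore close to that special level. If their gap meets our band, they are close to $s$. Choose a gauge $N_2\ge C'(1+8/c)N_1+|d(1/t)|$ such that all these gaps lie in
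$$J=\{v:|v-s|\le\rho^2N_2(V)\}.$$

Put $D=N_2(V)/\varepsilon>0$. Define $\Psi(a,q,v)$, continuous in $v$ and zero at $s$, by
$$\Psi_v=\min\{\Lambda_v,1/(\rho^2D)\}\ \text{ on }J,\qquad \Psi_v=\Lambda_v\ \text{ off }J.$$
It is bounded. It is definable, because piecewise it is linear in $v$ or differs from $\Lambda$ by a level. It increases by at most $2\varepsilon$ across $J$.

Write $\Psi=\psi(a,q,\Lambda)$ and apply Lemma 2 to $\psi$, whose derivative in its last argument lies in $[0,1]$. For $\Phi=\Psi(a,q,F)$ we get, off finitely many exceptional levels,
$$\dot\Phi\le|\nabla_u\Phi|\big(-\tfrac c2\sigma+2N_1(V)\big)+N_3(\dot q).$$

*Case 1: $F\notin J$, or $\sigma\ge D$.* Then $|\nabla_u\Phi|\ge1$. Also $\sigma\ge8N_1(V)/c$, by (9) and the choice of $N_2$.

*Case 2: $F\in J$ and $\sigma<D$.* Then $|\nabla_u\Phi|\le1$.

In both cases,
$$\dot\Phi\le-\tfrac c4\sigma+cD+N_3(\dot q). \tag{11}$$

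**Step 4 (Integration).** Let $\ell$ be an exceptional level. At almost every time with $F=\ell$, the derivative of $F-\ell$ vanishes. Lemma 2 applied to $(F-\ell)/(\rho^2D)$, together with (5), gives $\sigma\le D+N_4(\dot q)$ at those times.

Whenever $F=\ell$, the continuous function $\Phi$ agrees with the bounded definable function $\Psi(a,q,\ell)$, whose derivative is at most a gauge. Sum (11) over the complementary time intervals and use (10). This gives
$$\tfrac c4\int\sigma\le\Phi_{\rm start}-\Phi_{\rm end}+o\Big(1+\int\sigma\Big).$$

By (5) and (10), length at least $\delta$ forces $\int\sigma\ge\delta/(2C)$. Hence $\Phi$ drops by at least $c\delta/(16C)$.

If no pair is crossed, every complete grid gap between the starting and ending values lies in $J$. The values of $\Psi$ at the grid levels converge along $\tau$, so the drop is at most $4\varepsilon+o(1)$. Choosing $\varepsilon<c\delta/(80C)$ proves the lemma. ∎

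**Remark 1.** Suppose an arc is defined for all large $t$ and eventually lies in every member of $\tau$. By Lemma 3, it eventually crosses none of the pairs. By Lemma 4, $u$ has finite length and converges.

### Coordinates Around an Approximating Manifold

In this section $\dot x=-\nabla_xf(t,x)+O(t^{-1-\epsilon})$ for some $\epsilon>0$.

A *stage of dimension $d$* consists of a splitting of the coordinates $x=(p,y)\in\mathbb R^d\times\mathbb R^{n-d}$ and a definable map $\psi(t,p)$, subject to three conditions:

- The curve $p(t)$ is non-oscillating. Let $\pi$ be the type of sets that eventually contain $(t,p(t))$.
- The derivative $\partial_p\psi$ is bounded near $\pi$.
- Put $r(t)=|y-\psi(t,p)|$. For every $U\in\pi$, the distance $L_U=\operatorname{dist}(p,U_t^c)$ is eventually positive, and $r=o(L_U)$.

Let $\mathcal K$ be the ordered field of definable functions of $(t,p)$, identified when equal near $\pi$. By Lemma 1, each $\chi\in\mathcal K$ satisfies $\partial_p\chi=O(|\chi|/L_U)$ for some $U$. Thus *moving $p$ by $O(r)$ preserves its type and changes each element of $\mathcal K$ by a factor $1+o(1)$.*

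Assume that $r$ is unbounded, and put
$$I=\{b\in\mathcal K:\ b>0,\ \limsup r/b>0\}.$$
Then $1\in I$, and every $b\in I$ is $o(L_U)$ for all $U\in\pi$. Consider the sets
$$\{(t,p,\rho):(t,p)\in U,\ b<\rho<b'\},$$
where $U\in\pi$, $b\in I$, and $b'$ is $\infty$ or a positive element outside $I$. By cell decomposition they generate a type $\tau_I$. It is invariant under constant dilations of $\rho$. By Lemma 1 it is thick, with $z=(p,\rho)$.

We now choose coordinates adapted to a positive $b\in\mathcal K$. Put $\varphi=(p,\psi)$ and $\xi=x-\varphi$. Let the index $0$ refer to $t$, and the indices $i,j\ge1$ to $p$. Define
$$\varphi_\mu=\partial_\mu\varphi,\qquad\gamma_\mu=\partial_\mu\log b,\qquad W_\mu(t,p,x)=\varphi_\mu\cdot\xi+\tfrac12\gamma_\mu|\xi|^2.$$

At $p(t)$ we have $W_i=O(r)$. Within distance $O(r+1)$ of it, $\partial_jW_i=-\varphi_i\cdot\varphi_j+o(1)$, and the Gram matrix $(\varphi_i\cdot\varphi_j)$ is at least the identity. So the equations $W_1=\dots=W_d=0$ have a unique nearby solution $\tilde p(t)=p(t)+O(r)$. It is piecewise $C^1$.

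Let $E(t,p)$ be a definable orthonormal frame normal to the vectors $\varphi_i$. Let $k(t,p)$ be the vector in their span with $2k\cdot\varphi_i=\gamma_i$. The map
$$X(t,p,w)=\varphi+\frac{Ew-|w|^2k}{1+|k|^2|w|^2}$$
parameterizes the nearby solutions of $W_1=\dots=W_d=0$. Hence $x(t)=X(t,\tilde p,w)$, where $w=E^{\mathsf T}\xi/(1-|k|^2|\xi|^2)$ and $|w|\asymp r$. Put
$$\mathcal P(t,p,w)=f(t,X)+W_0(t,p,X),\qquad F(q,u)=\mathcal P(t,p,\rho u).$$

**Lemma 5.** Work near a thick type that projects to $\pi$ and along which $\rho\ge1$ and $\rho\gamma_i=o(1)$. With base point $\tilde p$ and $u=w/\rho$, the curve $x$ gives arcs in each of these settings:

(a) $z=p$, $\rho=Sb$ for a constant $S$, and $|u|\le1$.

(b) $z=(p,\rho)$, and along the arc $\rho=Sb$ for a constant $S$, with $|u|\le1$. Here $b$ may depend on $a$, provided $\gamma$ is jointly definable.

(c) $b=1$, $z=(p,\rho)$, and $\rho=|w|$, so that $u$ is on the unit sphere.

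In (b), constant dilations of $\rho$ preserve closeness of levels whenever they preserve the type.

*Proof.* Write $p$ for $\tilde p$. In (a) and (b), $X=\varphi+\rho Y$, where $Y$ is a smooth function of $u$, $E$ and $\rho k$, and $Y_u=E+o(1)$. Let $N_0$ be a large multiple of the gauge formed from $E$, $\rho k$, $\varphi_i$, $\rho\gamma_i$ and $t^{-\epsilon}$. Since $\rho\ge1$, the velocity error is $O(\rho N_0(\dot q))$.

We have $\nabla_xW_\mu=\varphi_\mu+\gamma_\mu\xi$ and $\dot\rho/\rho=\gamma_0+\sum\gamma_j\dot p_j$. Differentiating $x=X$ therefore gives
$$\nabla_x(f+W_0)=-\sum_j\dot p_j\nabla_xW_j-\rho\big(Y_u\dot u+O(N_0(\dot q))\big). \tag{12}$$
The vectors $\nabla_xW_j$ are orthogonal to the columns of $Y_u$. Thus
$$\nabla_uF=-\rho^2\big(Y_u^{\mathsf T}Y_u\dot u+O(N_0(\dot q))\big),$$
which gives (5).

Let $\mathcal D_i=\partial_{p_i}$ in (a), and $\mathcal D_i=\partial_{p_i}+\rho\gamma_i\partial_\rho$ in (b). By (4), $\mathcal D_iX$ is bounded. Differentiating $W_j(t,p,X)=0$ gives $\nabla_xW_j\cdot\mathcal D_iX=-\partial_iW_j$. Hence (12) yields
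$$\mathcal D_iF=\partial_iW_0+\sum_j\dot p_j\,\partial_iW_j+O\big(\rho(|\dot u|+N_0(\dot q))\big).$$
Using $W_i=0$ and $\partial_i\gamma_\mu=\partial_\mu\gamma_i$, we find
$$\partial_iW_\mu=-\varphi_i\cdot\varphi_\mu+(\partial_\mu\varphi_i)\cdot\xi+\tfrac12(\partial_\mu\gamma_i+\gamma_\mu\gamma_i)|\xi|^2.$$
Summed against $(1,\dot p)$, the last two terms become
$$\xi\cdot\frac{d\varphi_i}{dt}+\frac{|\xi|^2}{2\rho}\,\frac{d(\rho\gamma_i)}{dt}=O(\rho N_0(\dot q)).$$
Therefore
$$\mathcal D_iF=-\varphi_i\cdot\varphi_0-\sum_j(\varphi_i\cdot\varphi_j)\dot p_j+O\big(\rho(\sigma+N_0(\dot q))\big).$$
Solve for $\dot p$, and in (b) substitute into the formula for $\dot\rho$. This gives (6). The resulting rule $\ell\mapsto V_\ell$ commutes with dilations of $\rho$, which proves the last assertion.

In (c), $\gamma=0$, and the right side of (12) gains the term $-\dot\rho Eu$. This term is orthogonal to the derivatives of $X$ in $p$ and along the sphere. The preceding formulas thus persist with $\mathcal D_i=\partial_{p_i}$. In addition, $\partial_\rho F=-\dot\rho+O(\rho N_0(\dot q))$, which completes (6). ∎

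To return to the original coordinates we use
$$y-\psi(t,p)=T\big(x-\varphi(t,\tilde p)\big)+o(r),\qquad T=(-\lim\partial_p\psi,\ \mathrm{Id}). \tag{13}$$
The map $T$ is injective on the limiting normal space.

**Lemma 6.** There are positive $b_1,\dots,b_l\in\mathcal K$ such that every positive element of $\mathcal K$ is $\asymp b^a:=\prod b_i^{a_i}$ for some $a\in\mathbb R^l$. Moreover, a definable family of elements of $\mathcal K$ with real parameters meets only finitely many $\asymp$-classes.

*Proof.* Both statements hold for $\mathbb R$. Adjoin the coordinates one at a time, and let $s$ be the new one. By preparation, the members of a family are $\asymp c_a|s-\vartheta_a|^\lambda$, with finitely many exponents and with $c_a,\vartheta_a$ drawn from finitely many families in the previous field.

If $|s-\vartheta|$ and $|s-\vartheta'|$ lie in different classes, the larger is $\asymp|\vartheta-\vartheta'|$. So at most one class of the form $|s-\vartheta|$ is new. Likewise, all but at most one of the classes of $|s-\vartheta_a|$ occur in the family $\vartheta_a-\vartheta_{a'}$. Both statements follow by induction. ∎

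**Proposition 1.** For every $b_*\in\mathcal K$ with $b_*\ge1$, either $r/b_*\to\infty$ or $(y-\psi)/b_*$ converges.

*Proof.* **Step 1 (Bounded ratio).** Suppose $r/b_*$ is bounded. If $b_*\notin I$, the limit is zero. Otherwise $\pi$ is thick for $\rho=Sb_*$. For large $S$, Lemma 5(a), Remark 1 and (13) give convergence.

It remains to exclude $\liminf r/b_*<\infty=\limsup r/b_*$. Assume that this holds. Then $\limsup r/b=\infty$ for every $b\in I$. Otherwise Step 1 would give $r\asymp b$, whereas $b/b_*$ is bounded or tends to infinity.

**Step 2 (A type for the largest excursions).** Take an ultrafilter $\mathcal U$ on $\{a:b^a\in I\}$ that contains $\{a:b=O(b^a)\}$ for every $b\in I$. Declare $U\in\tau$ when $U_a\in\tau_I$ for $\mathcal U$-most $a$. This type is thick and invariant under dilations of $\rho$.

The functions $\gamma_\mu=\sum_i a_i\partial_\mu\log b_i$ are jointly definable. For each $a$ we have $\rho\gamma_i=o(1)$ along $\tau_I$, so the same holds along $\tau$. Thus Lemma 5(b) applies.

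Every $U\in\tau$ contains a set
$$\{a\}\times\{(t,p)\in U',\ Kb^a\le\rho<b'\}, \tag{14}$$
where $b^a\in I$, $b_*=O(b^a)$, $U'\in\pi$, $b'$ lies above $I$, and $K$ is any sufficiently large constant. To see this, take a cell of $\tau$ inside $U\cap\{\rho>1\}$. For most $a$ its lower boundary belongs to $I$. By Lemma 6, all these boundaries are $O(b)$ for a single $b\in I$. Now choose $a$ with $b+b_*=O(b^a)$.

Let $\ell_j^\pm$, $1\le j\le J$, be the pairs given by Lemma 4 for $\tau$ and $\delta=1/4$. Steps 3 and 4 use only finitely many statements that hold near $\tau$, all determined by these pairs. First fix $U\in\tau$ on which they all hold. Then fix $a$ as in (14), and a large $K>\liminf|w|/b^a$.

In the coordinates adapted to $b^a$, put
$$v(t)=\mathcal P(t,\tilde p,w),\qquad Z(t)=\max(K,|w|/b^a),\qquad \ell[S]=\ell(a,t,\tilde p,Sb^a).$$
Then $Z$ is unbounded and returns to $K$ at arbitrarily late times. For fixed $R$, any sufficiently late interval on which $Z\le S\le RZ$ gives an arc in $U$ with $\rho=Sb^a$ and $F=v$.

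**Step 3 (An excursion descends through a level independent of $\rho$).** Put $M=J^2+1$. There are infinitely many disjoint intervals on which, for some $S>2^MK$, the function $Z$ goes from $2^{-M}S$ to $S$ and back while staying between these values.

On such an interval, each of the $M$ dyadic ranges has an outward and an inward passage. Each passage crosses a pair at its own scale. Hence two scales $S'<S''$ share both their outward index $j$ and their inward index $m$. The function $v$ takes, in order, the values
$$\ell_j^+[S'],\ \ell_j^-[S'],\ \ell_j^+[S''],\ \ell_j^-[S''],\ \ell_m^+[S''],\ \ell_m^-[S''],\ \ell_m^+[S'],\ \ell_m^-[S'].$$

Regard these as dilated levels at scale $S$. By Lemma 3, each is at most its predecessor or close to it. Therefore
$$\ell_m^-[S']\ll\ell_m^-[S'']\ll\ell_j^+[S'']\ll\ell_j^+[S'].$$
It follows that, on a cell of $\tau$, the level $\ell_j^+$ decreases in $\rho$, the level $\ell_m^-$ increases in $\rho$, and $\ell_m^-<\ell_j^+$. Let $\ell_0$ be the infimum of $\ell_j^+$ over the $\rho$-interval of this cell. It is independent of $\rho$ and lies between the two levels. The last display and dilation invariance give
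$$\ell_m^-\ll\ell_0\ll\ell_j^+.$$
We choose one $\ell_0$ for each possible $(j,m)$. One of these levels serves infinitely many excursions.

**Step 4 (The descent cannot be repeated).** Let $\Delta$ be the least distance from $\ell_0$ to a level $\ell_i^\pm$ that is not close to it. By (4), multiplying $\rho$ by a number in $[1/4,4]$ changes $\Delta$ by at most a constant factor $C_1$.

Call a time *high* if $v-\ell_0\ge\Delta[Z]/(2C_1)$, and *low* if $v-\ell_0\le-\Delta[Z]/(2C_1)$. Each excursion from Step 3 has a high time followed by a low time. Thus there are arbitrarily late intervals $[t_1,t_2]$ that start low, end high, and contain no other high or low time.

Put $S=2Z(t_1)$. As long as $Z\in[S/4,S]$, we have $|v-\ell_0|\le\Delta[S]/2$. Every pair has an endpoint that is not close to $\ell_0$, so no pair is crossed. By Lemma 4, $u$ has length less than $1/4$. Consequently $Z$ stays in $(S/4,S)$ on all of $[t_1,t_2]$.

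This arc passes from $F\le\ell_0-\Delta/(2C_1^2)$ to $F\ge\ell_0+\Delta/(2C_1^2)$. These two levels are not close, which contradicts Lemma 3. ∎

### Proof of Theorem 3

**Step 1 (Normalization).** The curve $t^\kappa x$ satisfies an equation of the same form, with potential $t^{2\kappa}f(t,t^{-\kappa}x)-\kappa|x|^2/(2t)$. So we may assume that the error is $O(t^{-1-\epsilon})$, and we need only find a non-oscillating curve at bounded distance.

There is a stage of dimension $0$, with $\psi=0$. A stage with bounded $r$ finishes the proof, with $\bar x=(p,\psi(t,p))$. In dimension $n$ we have $r=0$. It therefore suffices to show that every stage leads to a stage with bounded $r$ or to a stage of higher dimension.

**Step 2 (Improving the approximation).** Call $\hat\psi\in\mathcal K^{n-d}$ *admissible* if $\hat r=|y-\hat\psi|=O(r)$. Then $\hat\psi-\psi=o(L_U)$ for every $U$. By Lemma 1, $\hat\psi$ has bounded slope, so it also defines a stage.

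If some $\hat r$ is bounded, we are done. Otherwise every $\hat r$ tends to infinity, by Proposition 1 with $b_*=1$. There are two cases.

*Case 1: Some $\hat r$ is not $\asymp$ any element of $\mathcal K$.* Rename this approximation $\psi$. By Proposition 1, $r/b$ tends to $0$ or $\infty$ for every positive $b\in\mathcal K$. Thus $(t,\tilde p,|w|)$ has type $\tau_I$. Lemma 5(c), Remark 1 and (13) show that $(y-\psi)/r$ converges to a unit vector $\omega$. Say $\omega_1\ne0$.

The function $y_1-\psi_1$ eventually has constant sign, and $(t,p,|y_1-\psi_1|)$ has the thick type $\tau_I$. Hence $(p,y_1)$ is non-oscillating, and its distances $L_U$ are at least a constant times $r$. The functions
$$\psi_j+(\omega_j/\omega_1)(y_1-\psi_1)$$
approximate the other coordinates within $o(r)$. This is a stage of dimension $d+1$.

*Case 2: Every $\hat r$ is $\asymp$ some $\hat b\in\mathcal K$.* By Proposition 1, $(y-\hat\psi)/\hat b$ converges. Adding $\hat b$ times the limit to $\hat\psi$ improves the error to $o(\hat r)$. So there is no best order of approximation.

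Call a definable family $Z_t\subset\mathbb R^n$ *tight* if $\operatorname{dist}(x,Z_t)=o(\hat r)$ for every admissible $\hat\psi$. This distance is within $\hat r$ of $\operatorname{dist}((p,\hat\psi),Z_t)$, which belongs to $\mathcal K$. Hence a family that is not tight eventually has distance at least some $\hat r$. In particular, if a finite union is tight, one of its members is tight.

The whole space is tight. Choose a tight family whose dimension $d'$, for large $t$, is least. Stratify it, partition by the largest Plücker coordinate of the tangent space, and apply cell decomposition. We may then assume that $Z_t$ is a graph of bounded slope over an open subset $O_t$ of a coordinate space $\mathbb R^{d'}$. Let $p'$ be the corresponding coordinates of $x$.

Let $Y_t\supset\partial O_t$ be any definable family of closed nowhere dense sets. The part of $\overline{Z_t}$ above $Y_t$ has dimension less than $d'$. Its distance from $x$ is therefore eventually at least some $\hat r$. Lifting straight segments to the graph shows that $p'\in O_t$ and $\operatorname{dist}(p',Y_t)\ge c\hat r$. The vertical distance from $x$ to the graph is $o(\hat r)$.

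In particular, the continuous curve $(t,p'(t))$ eventually avoids the boundary of every definable set. It is non-oscillating, and we have a stage of dimension $d'$.

Finally, $d'>d$. Otherwise, above some $U\in\pi$, the family $Z$ is a finite union of graphs of elements of $\mathcal K^{n-d}$. The rest of $Z$ is at distance at least $L_U$. So the graph of one such element $\hat\psi$ is tight. At a point within $o(r)$ of $p$ we have $\hat\psi-\psi=O(r)$, and hence the same holds at $p$. Thus $\hat\psi$ is admissible and has bounded slope. Tightness then gives $\hat r=o(\hat r)$, a contradiction. ∎

### Proof of Theorem 2

**Step 1 (A comparison curve).** Put $\zeta=t^{-e}$ and $\mathsf Z(t)=\operatorname{diag}(\zeta_j(t))$, and define
$$|v|_t^2=\sum_j\frac{\zeta}{\zeta_j}|v^j|^2.$$
Then $|v|\le C|v|_t$ and $|\mathsf Zv|_t\le C\zeta|v|$. Let $h=f+\frac{L_0}2|\cdot|^2$, and let
$$\tilde h(t,y)=\min_{z\in X}\Big\{h(t,z)+\frac{|y-z|_t^2}{2\zeta}\Big\}.$$
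This function is definable and convex in $y$. The minimizer $z$ is unique, so Danskin's theorem shows that $\tilde h$ is jointly $C^1$, with $\mathsf Z\nabla\tilde h=y-z$.

On $[i,i+1)$ put $\hat x(t)=x_i-(t-i)\mathsf Z(i)(g_i+B_i)$ and $k_i=g_i+L_0x_i$. Define a continuous curve $y$, with $y(1)=x_1$, by
$$\Delta=y-\hat x,\qquad\dot\Delta=-\mathsf Z(t)\big(\nabla\tilde h(t,y)-k_i\big)-\Delta/t\quad\text{on }[i,i+1). \tag{15}$$
Its restriction to $[i,i+1]$ is $\mathcal F_i$-measurable.

**Step 2 (Tracking).** Write $R=|y-z|_t$. Convexity, (3) and the bound on $\partial_tf$ give
$$(y-x_i)\cdot\nabla\tilde h\ge\tilde h(t,y)-h(t,x_i)\ge k_i\cdot(z-x_i)+\frac{R^2}{2\zeta}-C\zeta.$$
Since $|\hat x-x_i|_t=O(\zeta)$, it follows that
$$\Delta\cdot(\nabla\tilde h-k_i)\ge\frac{R^2}{2\zeta}-CR-C\zeta\ge-C'\zeta.$$
The weights in $|\cdot|_t^2$ have logarithmic derivative at most $1/t$. Thus (15) gives
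$$\frac d{dt}\big(t|\Delta|_t^2\big)\le Ct\zeta^2. \tag{16}$$

In the norm $|\cdot|_t$ we also have $\dot y=(z-y)+(x_i-y)/t+O(\zeta)$, with $z,x_i\in X$. By convexity, the distance $\delta$ from $y$ to $X$ in this norm satisfies $\dot\delta\le-\delta/2+C\zeta$ almost everywhere. So $\delta=O(\zeta)$.

Blockwise projection is the projection $\Gamma$ onto $X$ for $|\cdot|_t$. Its variational inequality gives $|y-\Gamma v|_t^2\le|y-v|_t^2+\delta^2$ for every $v$. Put $Q_i=i\,|y(i)-x_i|_i^2$. Then (2) and (16) imply
$$\mathbb E[Q_{i+1}\mid\mathcal F_i]\le Q_i+Ci^{1-2e}.$$
For every $\gamma>2-2e$, supermartingale convergence shows that $i^{-\gamma}Q_i$ is almost surely bounded. With (16), this gives $|\Delta|_t=O(t^{1/2-e+\epsilon})$ almost surely, for every $\epsilon>0$.

**Step 3 (Reduction to Theorem 3).** By (15),
$$\big|\dot y+\mathsf Z(\nabla\tilde h-L_0y)\big|_t\le C\zeta\big(|B_i|+|\Delta|_t+\zeta\big).$$
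This is $O(t^{-1-\kappa})$ for every $\kappa<\kappa_0$.

Change variables by $\xi^j=\sqrt{\zeta/\zeta_j}\,y^j$. Up to this error, $\xi$ follows the negative Euclidean gradient of the definable potential
$$\zeta\Big(\tilde h(t,y)-\frac{L_0}2|y|^2\Big)-\sum_j\frac{e_j-e}{4t}|\xi^j|^2.$$
Apply Theorem 3, change back, and project onto $X$. These continuous definable maps preserve non-oscillation. Since $e-\frac12\ge\kappa_0$, Step 2 proves (a). Statement (b) follows by taking $\max(\eta,0)<\kappa<\kappa_0$.

**Step 4 (Stationarity).** Let $\zeta_*(i)=i^{-\max_je_j}$. For $z\in X$ put $R_i=\sum_j(\zeta_*(i)/\zeta_j(i))|x_i^j-z^j|^2$. These weights are nonincreasing, so
$$R_{i+1}\le R_i+2\zeta_*(i)(g_i+B_i+M_i)\cdot(z-x_i)+Ci^{-2e}(1+|M_i|^2).$$
The noise terms and the last terms have almost surely convergent sums. Since $R_i\ge0$, $B_i\to0$ and $\sum\zeta_*(i)=\infty$, we obtain $\limsup g_i\cdot(z-x_i)\ge0$.

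This holds simultaneously for a countable dense set of $z$, and hence for all $z$. The functions $f(t,\cdot)$ converge pointwise by definability, and uniformly by the Lipschitz bound. Passing to the limit in (3) proves (c). ∎

### Proof of Theorem 1

**Step 1 (The objective).** Put $x=(\theta,\nu)$ and
$$f(t,x)=V+\max_{0\le\lambda\le\lambda_{\max}}\Big\{\lambda(H-\beta)-\frac{\lambda^2}{2t^\eta}\Big\}.$$
The maximizer is $\bar\lambda(t,x)=\Gamma_\lambda(t^\eta(H-\beta))$.

The function $H$ is the maximum, over the finitely many sets $A$ of trajectories, of the analytic functions
$$\nu+\frac1{1-\alpha}\sum_{\xi\in A}\mathbb P_\theta(\xi)(D(\xi)-\nu).$$
So $H$ is definable, Lipschitz and weakly convex, and $f$ satisfies Assumption 2.

Let $k_i$ be the gradient at $x_i$ of the function with $A=\{D\ge\nu_i\}$. Then $g_i=\nabla V+\bar\lambda(i,x_i)k_i$ satisfies (3). Algorithm 1 has the form (2), with bounded noise and bias $B_i=(\lambda_i-\bar\lambda(i,x_i))k_i$.

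**Step 2 (The bias).** Put $c=2e/3$ and $\epsilon_i=h_i-(H(x_i)-\beta)$. Then
$$\epsilon_{i+1}=(1-i^{-c})\epsilon_i+i^{-c}m_i+O(i^{-e}),$$
where the $m_i$ are bounded martingale differences.

In the unrolled recursion, the weights of the martingale differences sum to one and are at most $i^{-c}$. Azuma's inequality and the Borel–Cantelli lemma bound their contribution by $O(i^{-c/2}\sqrt{\log i})$. The drift contributes $O(i^{c-e})$. Thus $B_i$ and $\lambda_i-\bar\lambda(i,x_i)$ are almost surely $O(i^{-s})$ for every $s<e/3-\eta$.

**Step 3 (Convergence).** Because $\eta<(4e-3)/6$, we can choose $s$ so that $\kappa_0>\eta$. The function $\bar\lambda$ is definable and $O(t^\eta)$-Lipschitz. Theorem 2(b) gives $x_i\to x^*$ and $\bar\lambda(i,x_i)\to\lambda^*$. Hence $\lambda_i\to\lambda^*$.

**Step 4 (The limit).** Inequality (3) also holds with $L(\cdot,\bar\lambda(i,x_i))$ in place of $f(i,\cdot)$, with a constant $O(1+\lambda_{\max})$. Theorem 2(c) therefore gives
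$$L(z,\lambda^*)\ge L(x^*,\lambda^*)-C(1+\lambda_{\max})|z-x^*|^2, \tag{17}$$
which is (a).

If $\lambda^*<\lambda_{\max}$, then eventually $i^\eta(H(x_i)-\beta)<\lambda_{\max}$. If $\lambda^*>0$, then eventually $H(x_i)>\beta$. These two facts give (b).

If (c) failed, there would be caps tending to infinity and points with $H\ge\beta$ that satisfy (17) with $\lambda^*=\lambda_{\max}$. Divide (17) by $\lambda_{\max}$ and pass to a convergent subsequence. The limit is a stationary point of $H$ with $H\ge\beta$, a contradiction. ∎

### Two-Action Problem

The stationary point in Theorem 1 cannot in general be a local saddle point. Take one decision, with $\alpha=1/2$ and $\beta=7/4$. The first action costs $0$ or $1$, with probabilities $\frac14,\frac34$. The second costs $-4$, $0$ or $4$, with probabilities $\frac14,\frac12,\frac14$. Choose the second with probability $p=1/(1+\exp(-\theta))$, where $|\theta|\le1$.

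Then $V=\frac34(1-p)$. All minimizers of $H(\theta,\cdot)$ lie in $[0,1]$, and on that interval
$$H-\beta=(p-\tfrac12)(\tfrac12+\nu).$$
The solution of (1) is $p=\frac12$. The hypothesis of Theorem 1(c) holds, and the conditions in (a) and (b) force $p=\frac12$. So for large $\lambda_{\max}$, Algorithm 1 converges almost surely to the optimal policy.

A local saddle point with $\lambda^*<\lambda_{\max}$ would also have $p=\frac12$ and $\nu^*\in[0,1]$. For $\nu\in[0,1]$, however,
$$L=\tfrac38+(p-\tfrac12)\big(\lambda^*(\tfrac12+\nu)-\tfrac34\big),$$
which takes values below $\frac38$ in every neighborhood of that point. No such saddle point exists.

**Remark 2.** The general results give stationarity, not local or global optimality. They make no assertion about step exponents at most $3/4$, infinite-horizon CVaR, or the slow multiplier ascent of [1].
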